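# A Short Proof of Exact Convex Relaxation of AC Optimal Power Flow in Radial Networks With Limited Reverse Flow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Wu, Wang and Zhao proved that the second order cone program (SOCP) relaxation of ac optimal power flow (OPF) in a radial network has zero gap when the cost of power at the root is non-decreasing and their condition C1 holds. C1 limits the reverse flows and voltages of the lossless model. This paper gives a short, self-contained proof of that theorem with all current, capacity and voltage limits retained. As in the original proof, resistances and reactances are non-negative and lower voltage limits are positive. For fixed injections satisfying C1, expanding one square shows that lowering the currents preserves every operating limit. It follows that the componentwise infimum of the relaxed feasible currents solves the ac equations. No sweep algorithm or convergence argument is needed.**

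***Index Terms*—AC optimal power flow (AC OPF), convex relaxation, least fixed point, power distribution network, second order cone program (SOCP).**

## Nomenclature

Each line carries the index of its end node farther from the root.

*Sets*

| Symbol | Meaning |
|---|---|
| $\mathcal N^+$ | Nodes $1,\dots,n$ other than the root 0; also the lines. |
| $\mathcal E_i$ | Lines of the subtree from node $i$, excluding line $i$. |
| $\mathcal R_i$ | Lines on the path from node $i$ to the root, including line $i$. |
| $\mathcal S^+,\ \tilde{\mathcal S}^+$ | Feasible sub-injections of the OPF and of the SOCP. |
| $\mathcal C$ | Sub-injections satisfying C1. |

*Parameters*

| Symbol | Meaning |
|---|---|
| $z_i=r_i+\mathrm jx_i$ | Line impedance, with complex conjugate $z_i^*$. |
| $v_0$ | Fixed squared voltage of the root. |
| $\bar\ell_i,\ \bar S_i$ | Limits on squared current and apparent power. |
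| $\underline v_i,\ \bar v_i$ | Limits on squared voltage. |
| $\underline s_i,\ \bar s_i$ | Limits on injection. |

*Variables*

| Symbol | Meaning |
|---|---|
| $s=(s_1,\dots,s_n),\ s_0$ | Sub-injection and root injection, complex. |
| $\ell_i,\ v_i$ | Squared magnitudes of current and voltage. |
| $S_i$ | Complex power sent from node $i$ towards the root. |
| $\hat S_i,\ \hat v_i$ | Lossless counterparts of $S_i$ and $v_i$. |

## I. Introduction

The AC optimal power flow (OPF) problem seeks the cheapest operating point of a power network. In a radial network, its feasible set is non-convex because of one quadratic equation per line. Relaxing these equations to inequalities gives a second order cone program (SOCP) [1], [2], and it is important to know when this leaves the optimal value unchanged.

In [3], exactness is proved under conditions that limit the injections, for a strictly increasing root cost and without line limits. In [4], Huang, Wu, Wang and Zhao introduce a different condition, C1, which accommodates current and capacity limits and any non-decreasing root cost. Their main theorem [4, Proposition 3] is the subject of this paper. It is proved there by running infinitely many forward-backward sweeps and showing that four sequences converge monotonically. The same scheme is extended to multistage stochastic problems in [5]. In [6], the techniques of [3], [4] are applied under a stronger condition to treat capacity limits at both ends of each line.

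The proof given here uses no sweep. It combines two known ideas. The first is to express flows and voltages through the squared currents, as in [7], [8]. In particular, [8] derives a sign pattern for the resulting Jacobian under limited reverse flow, which is a differential counterpart of the monotonicity used below. The second is the infimum argument behind the Knaster–Tarski theorem [9]. The closest precedent is [10], where a monotone map of the voltages relates the convex relaxation to the high-voltage power flow solution in radial networks with a uniform $R/X$ ratio. The observation made here is that C1 makes the map of the *currents* monotone below every feasible point of the SOCP, without a uniform ratio. No theorem from these references is invoked.

For radial networks with non-negative resistances and reactances and positive lower voltage limits, the contributions are: (a) A direct proof that, for a feasible sub-injection satisfying C1, the relaxed currents have a least element, which solves the AC equations. (b) The deduction of the main theorem of [4], and of its convexity and multi-period results, from this one lemma. (c) An example showing that the sign assumption on the reactances cannot simply be dropped.

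Section II states the problem and proves the lemma. Section III deduces exactness and compares the proof with earlier ones. Section IV treats multi-period planning, Section V gives the example, and Section VI concludes.

## II. Convex Relaxation and Convexity Under C1

### A. Convex Relaxation

The network is a tree rooted at node 0, and $\pi(i)$ is the parent of node $i$. Inequalities between vectors are componentwise, and those between complex numbers apply to the real and imaginary parts separately. It is assumed that

$$r_i\ge0,\qquad x_i\ge0,\qquad \underline v_i>0,\qquad \forall i\in\mathcal N^+.$$

These assumptions are also used in the proofs of [4]. With $i$ ranging over $\mathcal N^+$, the problem is

$$\textbf{OPF:}\quad\min_{s,S,v,\ell,s_0}\ f_0(\operatorname{Re}s_0)+f_1(\operatorname{Re}s)\tag{1}$$

s.t.

$$S_i=s_i+\sum_{h:\pi(h)=i}(S_h-z_h\ell_h),\tag{2}$$

$$0=s_0+\sum_{h:\pi(h)=0}(S_h-z_h\ell_h),\tag{3}$$

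$$v_i-v_{\pi(i)}=2\operatorname{Re}(z_i^*S_i)-|z_i|^2\ell_i,\tag{4}$$

$$\ell_i=|S_i|^2/v_i,\tag{5}$$

$$\ell_i\le\bar\ell_i,\qquad |S_i|\le\bar S_i,\qquad \underline v_i\le v_i\le\bar v_i,\tag{6}$$

$$\underline s_i\le s_i\le\bar s_i.\tag{7}$$

Its relaxation is

**SOCP:** (1) s.t. (2)–(4), (6), (7), and

$$\ell_i\ge|S_i|^2/v_i.\tag{8}$$

Solving (2) and (4) with $\ell=0$ gives the lossless model [11],

$$\hat S_i=s_i+\sum_{h\in\mathcal E_i}s_h,\qquad \hat v_i=v_0+2\sum_{k\in\mathcal R_i}\operatorname{Re}(z_k^*\hat S_k).$$

In this notation, the condition of [4] reads as follows.

**C1:** The lossless quantities determined by $s$ satisfy

$$\operatorname{Re}(z_h^*\hat S_i)\le0,\qquad\forall i\in\mathcal N^+,\ h\in\mathcal E_i,\tag{9}$$

$$\hat v_i\le\bar v_i,\qquad\forall i\in\mathcal N^+.\tag{10}$$

### B. Least Currents and Convexity of the Sub-Injection Region

*Proposition 1:* The sets $\mathcal S^+\cap\mathcal C$ and $\tilde{\mathcal S}^+\cap\mathcal C$ are equal and convex.

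This proposition and the exactness theorem both follow from the next lemma.

*Lemma 1:* Fix $s$ satisfying C1. Let $\mathcal K$ be the set of vectors $\ell$ that occur in solutions of (2)–(4), (6) and (8). If $\mathcal K$ is non-empty, it has a least element $\lambda$. The solution with $\ell=\lambda$ satisfies (5) and has the smallest $\operatorname{Re}s_0$ among these solutions.

*Proof:* Let $L_i=\sum_{h\in\mathcal E_i}z_h\ell_h$ be the loss below node $i$. Summing the power balances over subtrees and the voltage differences along paths puts (2)–(4) in the equivalent form

$$S_i(\ell)=\hat S_i-L_i,\qquad s_0(\ell)=\sum_{h\in\mathcal N^+}(z_h\ell_h-s_h),\tag{11}$$

$$v_i(\ell)=\hat v_i-\sum_{k\in\mathcal R_i}\Big(2\operatorname{Re}(z_k^*L_k)+|z_k|^2\ell_k\Big).\tag{12}$$

Expanding the square of $|S_i|$ gives

$$|S_i(\ell)|^2=|\hat S_i|^2-2\sum_{h\in\mathcal E_i}\operatorname{Re}(z_h^*\hat S_i)\,\ell_h+|L_i|^2.\tag{13}$$

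By $r,x\ge0$ and (9), both $|S_i(\ell)|^2$ and $\hat v_i-v_i(\ell)$ are polynomials in $\ell$ with non-negative coefficients. Hence, whenever $\ell\in\mathcal K$ and $0\le m\le\ell$,

$$|S_i(m)|\le|S_i(\ell)|,\qquad 0<\underline v_i\le v_i(\ell)\le v_i(m)\le\hat v_i\le\bar v_i,$$

where the last inequality is (10). Put $F_i(\ell)=|S_i(\ell)|^2/v_i(\ell)$, so that (8) reads $F(\ell)\le\ell$. The inequalities above show that

$$\ell\in\mathcal K,\ \ 0\le m\le\ell\quad\Longrightarrow\quad m\text{ satisfies (6) and }\ 0\le F(m)\le F(\ell)\le\ell.\tag{14}$$

Define $\lambda_i=\inf_{\ell\in\mathcal K}\ell_i$, which is non-negative by (8), and apply (14) twice.

First take $m=\lambda$. Then $\lambda$ satisfies (6), and $0\le F(\lambda)\le\ell$ for every $\ell\in\mathcal K$. Therefore $F(\lambda)\le\lambda$, so $\lambda$ belongs to $\mathcal K$ and is its least element.

Next take $\ell=\lambda$ and $m=F(\lambda)$. Then $m$ satisfies (6), and $F(m)\le F(\lambda)=m$. Therefore $m\in\mathcal K$, so $\lambda\le m=F(\lambda)$.

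Thus $F(\lambda)=\lambda$, which is (5). Finally, $\operatorname{Re}s_0(\ell)$ is non-decreasing in $\ell$ by (11), so it is smallest at $\lambda$. ∎

*Proof of Proposition 1:* The relaxation gives $\mathcal S^+\subseteq\tilde{\mathcal S}^+$, and Lemma 1 gives $\tilde{\mathcal S}^+\cap\mathcal C\subseteq\mathcal S^+$. This proves the equality. The set $\tilde{\mathcal S}^+$ is a projection of the convex feasible set of the SOCP, and $\mathcal C$ is a polyhedron, so their intersection is convex. ∎

## III. Exactness Analysis

### A. Exactness Under C1

As in [4], the SOCP is called *exact* when it has the same optimal value as the OPF. Optimal values are understood as infima, equal to $+\infty$ for an infeasible problem. Since C1 is a condition on the variable $s$, it can be required in any of three senses:

1. It holds at some optimal solution of the SOCP.
2. It holds at every feasible point of the SOCP.
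3. It is added as a constraint to both problems.

The following is the main theorem of [4].

*Proposition 2:* Under the assumptions of Section II-A, let $f_0$ be non-decreasing and let C1 hold in any of these senses. Then the SOCP is exact.

*Proof:* Take a feasible point of the SOCP whose sub-injection satisfies C1. Lemma 1 gives a feasible point of the OPF with the same $s$ and no larger $\operatorname{Re}s_0$, hence with no larger cost. Apply this to the optimal solution in case 1, and to every feasible point in cases 2 and 3. It follows that the value of the OPF is at most that of the SOCP. The opposite inequality holds because the SOCP is a relaxation. ∎

No continuity or convexity of $f_0$ or $f_1$ has been used.

### B. Discussion on Condition A1 and the Earlier Proofs

Condition A1 of [4] is $\bar s\le0$, and it is used there together with $v_0<\bar v_i$. In that case every $s$ allowed by (7) has $\hat S_i\le0$ and $\hat v_i\le v_0$, so it satisfies C1. Propositions 1 and 2 above therefore also contain Lemma 1 and Propositions 1 and 2 of [4].

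The proofs in [4], [5] order the nodes by depth and update flows, currents and voltages in turn. Each sweep needs one induction towards the root and another away from it. A further induction over the sweeps gives monotone sequences, which must be bounded and passed to the limit. The single sweep of [3] avoids the limit, but it reaches its contradiction through a strict decrease in cost, which a non-decreasing $f_0$ does not supply.

In the present proof, the two inductions within a sweep are replaced by reading the signs of the coefficients in (12) and (13). The iteration and its limit are replaced by the two uses of (14). No compactness, derivative, multiplier or external fixed point theorem takes their place.

The proof also identifies the AC solution: by (12) and (13), it simultaneously has the smallest currents, the smallest $|S_i|$ and the highest voltages among all relaxed feasible points with the given $s$. It can be computed by minimizing $\sum_i\ell_i$ over $\mathcal K$. No novelty is claimed for this recovery step; efficient recovery under a stronger condition is treated in [6].

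## IV. AC OPF for Multi-Period Energy Planning

Let $\mathcal T$ be a finite set of periods, each with its own copy of the network variables and of (2)–(6). Let $e$ collect any further decisions, such as the charging powers of electric vehicles (EVs). Replace (7) by

$$\big(e,(s_t)_{t\in\mathcal T}\big)\in\mathcal X,\tag{15}$$

where $\mathcal X$ is an arbitrary set and $s_t$ is the sub-injection in period $t$. The cost $g$ is a function of $e$, the $s_t$ and the $\operatorname{Re}s_{0t}$. The relaxation replaces (5) by (8) in every period.

*Proposition 3:* Under the assumptions of Section II-A, let $g$ be non-decreasing in each $\operatorname{Re}s_{0t}$. If C1 holds for all periods simultaneously, in any of the senses of Section III-A, the multi-period relaxation is exact.

*Proof:* Given a relaxed feasible point satisfying C1, apply Lemma 1 in each period. This leaves $e$ and the $s_t$ unchanged, so (15) is preserved. The new point satisfies (2)–(6) in every period, and $g$ has not increased. The optimal values are then compared as in Proposition 2. ∎

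The EV problem of [4, Proposition 4] is the case where $\mathcal X$ describes the charging constraints and $g$ depends only on $e$. The cost $\sum_t c_t\operatorname{Re}s_{0t}$, which includes the losses, is covered when the prices $c_t$ are non-negative.

## V. Case Study

It is remarked in [4, Section III-C] that C1 places no requirement on the impedances, although the proofs there use $z\ge0$. Proposition 2 confirms that zero resistances and reactances are allowed. The following example shows that the theorem can fail with a negative reactance.

### A. Grid Data

Consider the feeder $2\to1\to0$ with $z_1=\mathrm j$ and $z_2=\mathrm j\sigma$, where $\sigma=\pm1$. Let $v_0=1$, $\underline v_i=0.9$, $\bar v_i=1.1$ and $\bar\ell_i=\bar S_i=1$. The injections are $s_2=0$ and $s_1=-p$ with $0\le p\le0.4$, and the cost is $-p$.

Since $\hat S_1=-p$ is real and $\hat v_1=\hat v_2=1$, C1 holds for every $p$ and both signs. Equations (2) and (4) give

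$$S_2=0,\qquad S_1=-p-\mathrm j\sigma\ell_2,\qquad v_1=1-\ell_1-2\sigma\ell_2,\qquad v_2=v_1-\ell_2.$$

### B. Results

In the OPF, (5) forces $\ell_2=0$ and $p^2=v_1(1-v_1)\le0.09$, with equality at $v_1=0.9$. The optimal value is therefore $-0.3$ for both signs.

For $\sigma=1$, every feasible point of the SOCP has $p^2\le v_1\ell_1\le v_1(1-v_1)\le0.09$. The gap is zero, in agreement with Proposition 2.

For $\sigma=-1$, take $p=0.4$ and $\ell=(0.2,\,0.1)$. Then $v_1=1$, $v_2=0.9$ and $|S_1|^2=0.17\le v_1\ell_1$. This point is feasible for the SOCP with cost $-0.4$, so the gap is positive. A fictitious current in line 2 raises $v_1$, which is the effect that $r,x\ge0$ excludes in (12).

## VI. Conclusion

In a radial network with non-negative resistances and reactances and positive lower voltage limits, C1 makes the current map monotone and keeps the operating limits valid when the currents are lowered. For each feasible sub-injection satisfying C1, the infimum of the relaxed currents is therefore an AC solution. The exactness theorem of [4] for non-decreasing root costs follows at once, as do its convexity and multi-period results.

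## References

[1] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Trans. Power Syst.*, vol. 21, no. 3, pp. 1458–1459, 2006.

[2] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification—Part I," *IEEE Trans. Power Syst.*, vol. 28, no. 3, pp. 2554–2564, 2013.

[3] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, pp. 72–87, 2015.

[4] S. Huang, Q. Wu, J. Wang, and H. Zhao, "A sufficient condition on convex relaxation of AC optimal power flow in distribution networks," *IEEE Trans. Power Syst.*, vol. 32, no. 2, pp. 1359–1368, 2017.

[5] M. Grangereau, W. van Ackooij, and S. Gaubert, "Multi-stage stochastic alternating current optimal power flow with storage: Bounding the relaxation gap," arXiv:2109.14869, 2021.

[6] M. Khonji, C.-K. Chau, and K. Elbassioni, "Combinatorial optimization of AC optimal power flow with discrete demands in radial networks," arXiv:1709.08431, 2017.

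[7] N. Li, L. Chen, and S. H. Low, "Exact convex relaxation of OPF for radial networks using branch flow model," in *Proc. IEEE SmartGridComm*, 2012.

[8] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[9] A. Tarski, "A lattice-theoretical fixpoint theorem and its applications," *Pacific J. Math.*, vol. 5, no. 2, pp. 285–309, 1955.

[10] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties and equivalent algorithms," arXiv:1706.05290, 2017.

[11] M. E. Baran and F. F. Wu, "Optimal capacitor placement on radial distribution systems," *IEEE Trans. Power Del.*, vol. 4, no. 1, pp. 725–734, 1989.
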